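# Certainty Equivalents, Jointly Convex Stochastic Constraints, and the Worst-Case Duality Gap

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ben-Tal and Teboulle replaced the Lagrangian of a stochastic program by its optimized certainty equivalent, and stated a strong duality theorem for random righthand sides. We treat constraints that are jointly convex in the decision and a random parameter, and that also carry an independent random righthand side. The utility is bounded above and superlinear in losses, the righthand side satisfies a moment condition, and the programs satisfy a Slater-type condition.

We determine exactly the supremum of the duality gap over all such programs and all levels of initial wealth. It equals a Brunn–Minkowski deficit of the law of the parameter. It vanishes if and only if that law is $s^*$-concave, for an index $s^*$ determined by the utility and the righthand side. For exponential utility and a continuous positive density, it equals the lack of log-concavity of the density divided by the risk aversion.

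**KEY WORDS:** Stochastic Programming, Duality Gap, Optimized Certainty Equivalent, Penalty Functions, Risk Aversion, $s$-Concave Measures.

## 1. INTRODUCTION

We study the stochastic program

$$\text{(SP)}\qquad \inf\{g_0(x):\ g(x,\xi)+b\le 0\},\qquad x\in\mathbb R^n .$$

Here $g_0$ is a finite convex function. Each of the $m\ge1$ components of $g:\mathbb R^n\times\mathbb R^k\to\mathbb R^m$ is *jointly* convex. The random parameter $\xi$ has an arbitrary law $P$ on $\mathbb R^k$, and the random vector $b\in\mathbb R^m$ is independent of $\xi$. An example is the requirement $|x-\xi|\le 1$ that a facility be near a random site. Bilinear constraints are not covered.

For a normalized concave utility $u$, Ben-Tal and Teboulle [1985] introduced the new certainty equivalent, now called the optimized certainty equivalent:

$$S(X)=\sup_{\eta\in\mathbb R}\{\eta+Eu(X-\eta)\}.$$

Applying it to the Lagrangian of (SP) gives

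$$K(x,y)=g_0(x)+S\big(y^T(g(x,\xi)+b)\big), \tag{1}$$

and with it a penalized primal problem and its dual:

$$\text{(NCE-P)}\quad \inf_x\sup_{y\ge0}K(x,y),\qquad\qquad \text{(NCE-D)}\quad \sup_{y\ge0}\inf_xK(x,y).$$

Their main result, Theorem 8, asserts that $\inf\text{(NCE-P)}=\max\text{(NCE-D)}$ when only the righthand side is random, that is, when $\xi$ is constant. It assumes a regularity condition and a utility that is bounded above and has unbounded slope. In that case additivity moves $x$ outside $S$, so $K$ is convex in $x$. For random $\xi$ the concave functional $S$ acts on a convex function of $x$, and convexity may be lost.

The exponential case goes back to Ben-Tal [1985]. Ben-Tal and Teboulle [1987, 2007] connected $S$ with $\phi$-divergences. For a fixed $x$ this leads to divergence minimization under moment constraints, whose duality theory is well developed (see Csiszár and Matúš [2012], Shekhar and Agrawal [2026]). Those results do not exchange $\inf_x$ with $\sup_y$. Kalogerias and Pougkakiotis [2022] prove strong duality for nonconvex risk-constrained problems, but their decision is a policy that reacts to the random state. We know of no earlier determination of the gap between (NCE-P) and (NCE-D) beyond random righthand sides.

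Our main result, Theorem 2 in Section 4, computes the worst case of this gap. Under the assumptions of Section 2, its supremum over all regular programs and all levels of initial wealth is

$$\Delta=\sup\Big\{\psi_y\Big(cP\Big(\sum_{i=0}^m\theta_iA_i\Big)\Big)-\sum_{i=0}^m\theta_i\,\psi_y\big(cP(A_i)\big)\Big\}. \tag{2}$$

The supremum is over $y\ge0$, $c>0$, positive weights $\theta_i$ with sum 1, and open convex sets $A_i$ with $P(A_i)>0$. The functions $\psi_y$ depend only on $u$ and the law of $b$. For constant $\xi$ we have $\Delta=0$. This recovers Theorem 8 when $b$ has independent components, and corrects its regularity condition when they are dependent.

Section 5 shows that $\Delta=0$ exactly when $P$ is $s^*$-concave. If $b=0$ and the utility is smooth with concave risk tolerance, this criterion is already exact at a single wealth level. Section 6 reduces (2) to a finite-dimensional formula when $P$ has a continuous positive density on an open convex set.

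The proofs rest on a representation of $S$ (Section 2) and a near-convexity inequality (Section 3). Several ideas come from elsewhere.

- For exponential utility and log-concave $P$, convexity of $K$ in $x$ is the theorem of Prékopa [1973].
- The $s$-concave measures are those of Borell [1975]. The condition defining $s^*$ is the displacement convexity condition of McCann [1997] with dimension $1/s$ (see Ohta [2016] for negative dimensions). That theory suggests the sufficiency half of our zero-gap criterion. Bolley et al. [2017] prove related functional inequalities by mass transport.
- We slice sets as Hadwiger and Ohmann [1956] do. The passage from sets to functions is akin to those of Malliaris et al. [2025] and van Hintum [2025].
- Bounding a gap by a lack of convexity is due to Aubin and Ekeland [1976], and was refined by Bi and Tang [2020].

The contribution here is the exact value of the worst-case gap for an arbitrary law $P$, and the necessary and sufficient conditions that follow from it.

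## 2. PRELIMINARIES ON THE NEW CERTAINTY EQUIVALENT

Throughout, $u:\mathbb R\to[-\infty,\infty)$ is concave, nondecreasing and upper semicontinuous (usc), with $u(0)=0$ and $u(t)\le t$. We assume:

**A1.** $0<M:=\sup u<\infty$.

**A2.** $u(t)/|t|\to-\infty$ as $t\to-\infty$.

**A3.** $S(y^Tb)>-\infty$ for every $y\ge0$.

Assumptions A1 and A2 cover the utilities of Ben-Tal and Teboulle's Theorem 8, once these are closed and continued by $-\infty$ to the left of their domain and by $M$ to the right. Assumption A3 is implicit there. We require neither smoothness of $u$ nor moments of $\xi$.

Let $\mathcal H$ be the class of convex, nonincreasing, lower semicontinuous (lsc) functions $h:\mathbb R\to[0,\infty]$ such that $h(t)\to0$ as $t\to\infty$ and $h(t)/|t|\to\infty$ as $t\to-\infty$. Put $h(+\infty)=0$ and

$$R^h(X)=\sup_\eta\{\eta-Eh(X-\eta)\},\qquad \psi^h(c)=\sup_t\{-t-c\,h(t)\}\quad(c>0).$$

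The function $\psi^h$ is finite, convex and nonincreasing on $(0,\infty)$. We set $\psi^h(0)=+\infty$, which may differ from the limit $\psi^h(0+)$. The superscript is dropped when $h$ is fixed.

Our utility gives $h_0=M-u\in\mathcal H$ and $S=M+R^{h_0}$. For $y\ge0$ define

$$h_y(t)=Eh_0(t+y^Tb),\qquad \psi_y=\psi^{h_y}.$$

By A3, $h_y$ is finite somewhere. Dominated convergence, Fatou's lemma and the bound $h_y(t)\ge\Pr(y^Tb\le L)\,h_0(t+L)$ then give $h_y\in\mathcal H$. These $\psi_y$ are the functions in (2).

The normalization of $u$ singles out the initial wealth 0. For any $a>0$, let $\omega$ maximize $au(t)-t$, so that $1/a$ is a marginal utility at wealth $\omega$. The same preferences, normalized at $\omega$, are represented by $a[u(\omega+t)-u(\omega)]$. A shift of $\eta$ shows that the associated certainty equivalent is

$$S_a(X)=R^{ah_0}(X)-\psi_0(a).$$

The problems (NCE-P) and (NCE-D) *at level $a$* are obtained by using $S_a$ in (1). Level 1 is the original one. For exponential utility all levels coincide. By independence of $b$ and $\xi$, at level $a$ we have

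$$K(x,y)=g_0(x)+R^{ah_y}\big(y^Tg(x,\xi)\big)-\psi_0(a). \tag{3}$$

The next lemma collects standard properties. Part (b) is essentially Lemma 2 of Ben-Tal and Teboulle [1985].

**Lemma 1.** *Let $h\in\mathcal H$ and let $X$ be a real random variable.*

(a) *$R$ is nondecreasing and concave, $R(0)=\psi(1)$, and $R(X+t)=R(X)+t$ for constant $t$.*

(b) *If $\Pr(X\le L)\ge p>0$, then $R(X)\le L+\psi(p)$. In particular $R(X)<\infty$.*

(c) *If $X_j\to X$ almost surely, where the $X_j$ may take the value $+\infty$, then $\limsup R(X_j)\le R(X)$.*

*Proof.* Part (a) follows from the definition, since $\eta-Eh(X-\eta)$ is jointly concave. Part (b) follows from $Eh(X-\eta)\ge p\,h(L-\eta)$.

For (c), suppose that $\eta_j-Eh(X_j-\eta_j)\ge\kappa>-\infty$ along a subsequence. Choose $L,p$ with $\Pr(X<L)>p>0$. For large $j$,

$$\kappa\le\eta_j-p\,h(L-\eta_j).$$

As $h$ is nonnegative and superlinear at $-\infty$, the $\eta_j$ are bounded. At a limit point $\eta$, Fatou's lemma gives $\eta-Eh(X-\eta)\ge\kappa$. □

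It follows that $K(x,\cdot)$ is concave and usc on $\mathbb R^m_+$, with values in $[-\infty,\infty)$ and $K(x,0)=g_0(x)$. Likewise, for $c>0$, the function $y\mapsto\psi_y(c)=R^{ch_0}(y^Tb)$ is finite, concave and usc. It is therefore continuous on every segment of $\mathbb R^m_+$.

The bound in (b) becomes exact if several thresholds are used. A *staircase* for $X$ is a finite sequence of triples $(t_j,p_j,w_j)$ such that

$$t_1\le t_2\le\cdots,\qquad p_j,w_j>0,\qquad \sum_jw_j=1,\qquad p_1+\dots+p_j\le\Pr(X<t_j)\ \text{ for all } j.$$

Its *cost* is $\sum_jw_j[t_j+\psi(p_j/w_j)]$.

**Lemma 2.** *For $h\in\mathcal H$ and a real random variable $X$, $R(X)$ is the infimum of the costs of the staircases for $X$.*

*Proof.* Fix a staircase, $\eta\in\mathbb R$ and $\lambda\ge0$. If $j$ is the last index with $h(t_j-\eta)>\lambda$, then

$$\Pr(h(X-\eta)>\lambda)\ge p_1+\dots+p_j.$$

Integration in $\lambda$ gives $Eh(X-\eta)\ge\sum_jp_jh(t_j-\eta)$. Hence

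$$\eta-Eh(X-\eta)\le\sum_jw_j\Big[\eta-\frac{p_j}{w_j}h(t_j-\eta)\Big]\le\sum_jw_j\big[t_j+\psi(p_j/w_j)\big].$$

Conversely, let $X_N$ be the least point of $2^{-N}\mathbb Z\cap[-N,N]$ strictly above $X$, or $+\infty$ if there is none. For large $N$, let $t_1<t_2<\cdots$ be the finite values that $X_N$ takes with positive probabilities $p_1,p_2,\dots$. Then $p_1+\dots+p_j=\Pr(X<t_j)$.

The closed convex functions $f_j(\eta)=p_jh(t_j-\eta)$ are finite on a common half-line. The conjugate of their sum is therefore the attained infimal convolution of their conjugates (Rockafellar [1970], Theorem 16.4):

$$R(X_N)=\Big(\sum_jf_j\Big)^*(1)=\min\Big\{\sum_jf_j^*(w_j):\ \sum_jw_j=1\Big\}.$$

Here $f_j^*(w)$ equals $w[t_j+\psi(p_j/w)]$ for $w>0$, equals 0 for $w=0$, and equals $+\infty$ for $w<0$. Deleting the indices with $w_j=0$ leaves a staircase for $X$ of cost $R(X_N)$. Lemma 1(c) finishes the proof. □

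## 3. NEAR-CONVEXITY OF THE CERTAINTY EQUIVALENT FUNCTIONAL

From now on $\theta=(\theta_0,\dots,\theta_m)$ denotes positive weights with sum 1. We write $x_\theta=\sum\theta_ix_i$ for points and $A_\theta=\sum\theta_iA_i$ for sets. For $h\in\mathcal H$ let

$$\delta(h)=\sup\Big\{\psi^h(cP(A_\theta))-\sum_i\theta_i\psi^h(cP(A_i))\Big\},$$

with $c,\theta,A_i$ as in (2). Combinations of fewer than $m+1$ sets are included, by repeating a set. We have $\delta(h)\ge0$, $\delta(ah)=\delta(h)$ for $a>0$, and $\Delta=\sup_{y\ge0}\delta(h_y)$. If $\delta(h)<\infty$, then $P(A_\theta)>0$ whenever all $P(A_i)>0$.

**Lemma 3.**

(a) *Suppose $P$ has no atoms. Let $A_0,\dots,A_m$ be open and convex, and let $p_{il}>0$ satisfy $\sum_{l=1}^jp_{il}\le P(A_i)$. Then there are open convex sets $A_{il}\subset A_i$ with $P(A_{il})=p_{il}$ such that the sets $\sum_i\theta_iA_{il}$, $l=1,\dots,j$, are pairwise disjoint.*

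(b) *Suppose $P$ has an atom of mass $p<1$. Then there is an open ball $A_1$ with $P(A_1)>0$ and the following property. For every $\varepsilon\in(0,1)$ there are $\tau\in(0,\varepsilon)$ and an open ball $A_0$ with $P(A_0)\ge p$ and $P((1-\tau)A_0+\tau A_1)<\varepsilon$.*

*Proof.* (a) An independent copy $\xi'$ differs from $\xi$ almost surely. By Fubini's theorem, some unit vector $e$ satisfies $\Pr(e^T\xi=e^T\xi')=0$, so $e^T\xi$ has no atoms. We can thus choose $-\infty=c_{i0}<c_{i1}<\dots<c_{ij}\le\infty$ so that

$$A_{il}=A_i\cap\{z:\ c_{i,l-1}<e^Tz<c_{il}\}$$

has measure $p_{il}$. On $\sum_i\theta_iA_{il}$ the function $e^Tz$ lies strictly between $\sum_i\theta_ic_{i,l-1}$ and $\sum_i\theta_ic_{il}$. This gives disjointness.

(b) Let $z$ be the atom, and let $A_1$ be a ball of positive measure whose closure misses $z$. The compact set $(1-\tau)z+\tau\overline{A_1}$ lies in a punctured ball about $z$ of radius $O(\tau)$. Its measure is therefore below $\varepsilon$ for small $\tau$, and the same holds for a small neighborhood of it. Take for $A_0$ a sufficiently small ball about $z$. □

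The next theorem bounds the lack of convexity of the certainty equivalent by the deficit for sets.

**Theorem 1.** *Let $h\in\mathcal H$ with $\delta=\delta(h)<\infty$, and let $G:\mathbb R^n\times\mathbb R^k\to\mathbb R$ be convex. Then, for all $x_0,\dots,x_m$ and $\theta$,*

$$R\big(G(x_\theta,\xi)\big)\le\sum_{i=0}^m\theta_iR\big(G(x_i,\xi)\big)+\delta. \tag{4}$$

*Proof.* Write $X_i=G(x_i,\xi)$ and $\bar X=G(x_\theta,\xi)$. The strict sublevel sets of $G(x,\cdot)$ are open and convex, and

$$\sum_i\theta_i\{G(x_i,\cdot)<t_i\}\subset\Big\{G(x_\theta,\cdot)<\sum_i\theta_it_i\Big\}. \tag{5}$$

If $P$ is a point mass, (4) follows from Lemma 1(a).

*Suppose $P$ has no atoms.* Take a staircase for each $X_i$. A step $(t,p,w)$ can be split into $(t,\lambda p,\lambda w)$ and $(t,(1-\lambda)p,(1-\lambda)w)$, where $0<\lambda<1$, and the result is a staircase of the same cost. After a common refinement, we may assume that the staircases are $(t_{ij},p_{ij},w_j)_{j\le J}$, with weights $w_j$ independent of $i$. Put $\bar t_j=\sum_i\theta_it_{ij}$.

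For each $j$, apply Lemma 3(a) to the sets $\{G(x_i,\cdot)<t_{ij}\}$ and the masses $p_{i1},\dots,p_{ij}$. By (5), this yields disjoint subsets $B_{j1},\dots,B_{jj}$ of $\{G(x_\theta,\cdot)<\bar t_j\}$. Each $B_{jl}$ is the $\theta$-combination of open convex sets of measures $p_{0l},\dots,p_{ml}$. Define

$$\bar p_l=\min_{l\le j\le J}P(B_{jl})>0 .$$

Then

$$\sum_{l\le j}\bar p_l\le\sum_{l\le j}P(B_{jl})\le\Pr(\bar X<\bar t_j),$$

so $(\bar t_j,\bar p_j,w_j)$ is a staircase for $\bar X$. The definition of $\delta$, with $c=1/w_l$, gives

$$\psi(\bar p_l/w_l)\le\sum_i\theta_i\psi(p_{il}/w_l)+\delta .$$

The cost of the new staircase thus exceeds the $\theta$-average of the old costs by at most $\delta$. Lemma 2 gives (4).

*Suppose $P$ has an atom of mass $p<1$.* By Lemma 3(b),

$$\delta\ge\psi(c\varepsilon)-(1-\tau)\psi(cp)-\tau\psi(cP(A_1)).$$

Letting $\varepsilon\to0$ and then $c\to\infty$, we find that $\psi$ is bounded on $(0,\infty)$ and $\psi(0+)-\psi(\infty)\le\delta$. Lemma 1(a) and (b) give

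$$\operatorname{ess\,inf}X+\psi(\infty)\le R(X)\le\operatorname{ess\,inf}X+\psi(0+).$$

If $t_i>\operatorname{ess\,inf}X_i$ for all $i$, the left side of (5) has positive measure, because $\delta<\infty$. Hence $\operatorname{ess\,inf}\bar X\le\sum\theta_i\operatorname{ess\,inf}X_i$, and (4) follows. □

## 4. DUALITY RESULTS FOR JOINTLY CONVEX PROGRAMS

**Definition 1.** The program (SP) is *regular* if for every $y\ge0$, $y\ne0$, there is an $x$ with

$$\Pr\big(y^T(g(x,\xi)+b)<0\big)>0 .$$

It suffices that a single $x$ satisfy all the constraints strictly with positive probability. For $x$ and $y$ as in the definition, Lemma 1(b) gives, at every level,

$$K(x,ty)\to-\infty\qquad(t\to\infty). \tag{6}$$

We first show that every deficit appearing in (2) is realized, up to an arbitrarily small error, as a lower bound on a duality gap.

**Proposition 1.** *Fix $a>0$, $\bar y\ge0$, weights $\theta$, and open convex sets $A_0,\dots,A_m$ of positive measure. Let*

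$$\gamma<\psi_{\bar y}(aP(A_\theta))-\sum_i\theta_i\psi_{\bar y}(aP(A_i)).$$

*Then there is a regular program, with $n=m$ and linear $g_0$, whose primal and dual values at level $a$ are finite and differ by more than $\gamma$.*

*Proof.* By continuity of $\psi_y$ along segments, we may assume that all $\bar y_j>0$. Choose a real $\beta<\psi_{\bar y}(aP(A_\theta))$ and compact convex sets $C_i\subset A_i$ of positive measure such that

$$\beta-\sum_i\theta_i\varphi_i(\bar y)>\gamma,\qquad\text{where }\ \varphi_i(y)=\psi_y(aP(C_i)). \tag{7}$$

*The program.* Take affinely independent points $x^0,\dots,x^m\in\mathbb R^m$ with $\sum\theta_ix^i=0$. Let $C$ be the convex hull of the sets $\{x^i\}\times C_i$. It is compact. By affine independence its section at $x=0$ is $\sum\theta_iC_i$, which lies in the open set $A_\theta$. Hence there is $\varepsilon>0$ with $\operatorname{dist}((0,z),C)\ge\varepsilon$ for all $z\notin A_\theta$.

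For constants $L,N>0$, to be chosen in this order, set

$$G(x,z)=L\operatorname{dist}((x,z),C),\qquad g_0(x)=-N\bar y^Tx,\qquad g_j(x,z)=Nx_j+\frac{G(x,z)}{m\bar y_j}\quad(1\le j\le m).$$

The constant $\psi_0(a)$ in (3) does not affect the gap, and we omit it in this proof. Then

$$K(x,y)=N(y-\bar y)^Tx+V(x,y),\qquad V(x,y)=R^{ah_y}\Big(\frac1m\sum_j\frac{y_j}{\bar y_j}\,G(x,\xi)\Big).$$

Since $G\ge0$ and $G(x^i,\cdot)=0$ on $C_i$, Lemma 1 gives

$$V(x,y)\ge\psi_y(a),\qquad V(x^i,y)\le\varphi_i(y)\qquad(y\ge0). \tag{8}$$

*The primal value.* With $q=P(A_\theta)$ and $0\cdot\infty=0$,

$$V(0,\bar y)\ge\sup_\eta\big\{\eta-aq\,h_{\bar y}(-\eta)-a(1-q)h_{\bar y}(L\varepsilon-\eta)\big\}.$$

As $L\to\infty$ the right side increases to $\psi_{\bar y}(aq)$, also when $q=0$. Fix $L$ with $V(0,\bar y)>\beta$.

By Lemma 1(a), $V(\cdot,\bar y)$ is $L$-Lipschitz. Choose $0<\rho<\min_j\bar y_j$ so that $K(x,\bar y)=V(x,\bar y)\ge\beta$ for $|x|\le\rho$. For $|x|>\rho$, (8) gives

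$$K\big(x,\bar y+\rho x/|x|\big)\ge N\rho^2+\min_{|y-\bar y|\le\rho}\psi_y(a).$$

Thus the primal value is at least $\beta$ for large $N$.

*The dual value.* The $\varphi_i$ are finite and concave, and $\bar y$ is interior to the orthant. So there is $\Lambda>0$ with

$$\varphi_i(y)\le\varphi_i(\bar y)+\Lambda|y-\bar y|\qquad(y\ge0).$$

The origin is interior to the simplex with vertices $x^i$. So there is $\kappa>0$ such that each $y$ admits an index $l$ with $(y-\bar y)^Tx^l\le-\kappa|y-\bar y|$.

Let $N$ be so large that $\lambda=\Lambda/(N\kappa)<1$. Using $\sum\theta_ix^i=0$ and (8), we obtain for every $y\ge0$

$$\begin{aligned}\inf_xK(x,y)&\le(1-\lambda)\sum_i\theta_iK(x^i,y)+\lambda K(x^l,y)\\&\le(1-\lambda)\sum_i\theta_i\varphi_i(\bar y)+\lambda\max_i\varphi_i(\bar y)+(\Lambda-\lambda N\kappa)|y-\bar y| .\end{aligned}$$

The last term is zero, and $\lambda\to0$ as $N\to\infty$. By (7), the gap exceeds $\gamma$ for large $N$.

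*Regularity and finiteness.* For large $N$, each $g_j((-t,\dots,-t),z)$ tends to $-\infty$ as $t\to\infty$, because $G$ is $L$-Lipschitz. Some $x$ therefore satisfies all the constraints strictly with positive probability. The program is regular, and its primal value is finite by Lemma 1(b). Its dual value is at least $\psi_{\bar y}(a)$, by (8). □

We can now prove the main result.

**Theorem 2.** *Fix $m$, $u$ and the law of $b$, subject to A1–A3. Let $P$ be any law on $\mathbb R^k$, and define $\Delta\in[0,\infty]$ by (2).*

(i) *For every regular program (SP) and every level, the supremum in (NCE-D) is attained, possibly with value $-\infty$. If $\Delta<\infty$, then*

$$\max\text{(NCE-D)}\ \le\ \inf\text{(NCE-P)}\ \le\ \max\text{(NCE-D)}+\Delta .$$

(ii) *For every $\gamma<\Delta$ there are a level and a regular program, with $n=m$ and a linear objective, whose two values are finite and differ by more than $\gamma$.*

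*Proof.* Part (ii) follows from Proposition 1. For (i), put $K(x,y)=-\infty$ for $y\notin\mathbb R^m_+$, and let $d(y)=\inf_xK(x,y)$. This function is concave and usc.

*Attainment.* It suffices to show that each set $\{d\ge\kappa\}$, $\kappa\in\mathbb R$, is bounded. Otherwise it contains a ray $\{y'+ty: t\ge0\}$ with $0\ne y\ge0$. For all $x$, $t>0$ and $\lambda\in(0,1)$, concavity then gives

$$K(x,\lambda y'+ty)\ge(1-\lambda)g_0(x)+\lambda\kappa .$$

Letting $\lambda\to0$ and using upper semicontinuity, we get $K(x,ty)\ge g_0(x)$. This contradicts (6).

*The gap.* The left inequality is weak duality. For the right one, define for $\zeta\in\mathbb R^m$

$$F(x,\zeta)=\sup_{y\ge0}\{K(x,y)-y^T\zeta\}\ \ge g_0(x),\qquad v(\zeta)=\inf_xF(x,\zeta).$$

The primal value is $v(0)$. The Fenchel–Moreau theorem, applied to $K(x,\cdot)$, gives for all $y\in\mathbb R^m$

$$K(x,y)=\inf_\zeta\{F(x,\zeta)+y^T\zeta\},\qquad d(y)=\inf_\zeta\{v(\zeta)+y^T\zeta\}. \tag{9}$$

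By (3) and Theorem 1, $K(x_\theta,y)\le\sum\theta_iK(x_i,y)+\Delta$ for all $y\ge0$. Subtract $y^T\zeta_\theta$, take the supremum over $y$, and then take the infimum over the $x_i$. The result is

$$v(\zeta_\theta)\le\sum_{i=0}^m\theta_iv(\zeta_i)+\Delta\qquad\text{for }\zeta_i\in D:=\{v<\infty\}. \tag{10}$$

In particular $D$ is convex. Also $D+\mathbb R^m_+\subset D$.

We claim that $0\in\operatorname{int}D$. Let $0\ne y\ge0$. By (6) and (9), there are $x$, $t>0$ and $\zeta$ with $F(x,\zeta)+ty^T\zeta<g_0(x)$. Then $\zeta\in D$ and $y^T\zeta<0$. If instead $y$ has a negative component, such a $\zeta$ exists because $D\ne\emptyset$ and $D+\mathbb R^m_+\subset D$. Thus $D$ lies in no half-space $\{y^T\zeta\ge0\}$, which proves the claim.

If $v$ takes the value $-\infty$, the claim and (10) give $v(0)=-\infty$, and we are done. Otherwise let $\check v$ be the greatest convex minorant of $v$. By Carathéodory's theorem (Rockafellar [1970], Corollary 17.1.5), $\check v(\zeta)$ is the infimum of the averages of $v$ over at most $m+1$ points with barycenter $\zeta$. So (10) gives $v-\Delta\le\check v\le v$.

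Hence $\check v$ is finite near 0 and has a subgradient $-y^*$ there. By (9),

$$d(y^*)\ge\check v(0)\ge v(0)-\Delta .$$

Since $d(y^*)>-\infty$, we have $y^*\ge0$. □

**Remark 1.** If $\xi$ is constant, all the probabilities in (2) equal 1 and $\Delta=0$. Strong duality then holds for every regular program $\inf\{g_0(x):\hat g(x)\ge b\}$ with concave $\hat g$.

Theorem 8 of the report of Ben-Tal and Teboulle [1985] assumes instead that, at some $\hat x$, each $\hat g_j(\hat x)$ exceeds the infimum of the support of $b_j$. For independent $b_j$ this implies regularity. For dependent $b_j$ it is not sufficient, as the following example shows.

Let $b=(Z,-Z)$, with $Z=\pm1$ equally likely. On $\mathbb R^2$ let $g_0(x)=e^{-x_2}$ and $\hat g(x)=(x_1-|x|,\,0)$, adapting Duffin's classical example. The componentwise condition holds at $\hat x=0$, and

$$K(x,y)=e^{-x_2}+y_1(|x|-x_1)+S((y_1-y_2)Z).$$

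The last term is nonpositive and vanishes when $y_1=y_2$. The primal value is 1 and the dual value is 0.

## 5. CONDITIONS FOR A ZERO DUALITY GAP

Let $\chi_s(c)=c^s/s$ for $s\ne0$ and $\chi_0(c)=\log c$. Let $\mathcal M_s(c_i)=\chi_s^{-1}(\sum\theta_i\chi_s(c_i))$ be the weighted power mean of positive numbers $c_i$. For open convex sets $A_0,A_1$ of positive measure, write

$$q(\tau)=P((1-\tau)A_0+\tau A_1),\qquad 0\le\tau\le1 .$$

We call $P$ *$s$-concave* if, for all such sets, $q$ is positive and

$$\chi_s(q(\tau))\ge(1-\tau)\chi_s(q(0))+\tau\chi_s(q(1)).$$

This is Borell's inequality, tested on open convex sets. By induction it gives $P(A_\theta)\ge\mathcal M_s(P(A_i))$.

Call a function $\psi$ *$s$-convex* if $\psi\circ\chi_s^{-1}$ is convex, that is, if $\psi(\mathcal M_s(c_i))\le\sum\theta_i\psi(c_i)$ always holds. Define

$$s^*=\min\{s:\ \psi_y\text{ is $s$-convex for every }y\ge0\}.$$

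The minimum exists and $s^*\le1$. Indeed, the set contains 1. It is closed and contains every number above any of its members, because $\mathcal M_s$ is continuous and nondecreasing in $s$. It is bounded below because $\mathcal M_s(c_i)\to\min c_i$ as $s\to-\infty$, while $\psi_0(\tfrac12)\ge-M/2>-M=\psi_0(1)$.

**Theorem 3.** *Under A1–A3 the following are equivalent:*

(a) *$\inf\text{(NCE-P)}=\max\text{(NCE-D)}$ for every regular program (SP) at every level;*

(b) *$\Delta=0$;*

(c) *$P$ is $s^*$-concave.*

*Proof.* Theorem 2 shows that (a) and (b) are equivalent. If (c) holds, then

$$\psi_y(cP(A_\theta))\le\psi_y\big(\mathcal M_{s^*}(cP(A_i))\big)\le\sum_i\theta_i\psi_y(cP(A_i)),$$

which gives (b).

Assume (b). It suffices to prove that $P$ is $s$-concave for each $s<s^*$. Some $\psi=\psi_y$ is not $s$-convex. Being convex, nonincreasing and nonconstant, $\psi$ is strictly decreasing on some interval $(0,c_1]$.

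Fix $A_0,A_1$. The sets $(1-\tau)A_0+\tau A_1$ depend affinely on $\tau$ under Minkowski combination. Hence (b) implies that $q>0$ and that

$$\tau\mapsto\psi(cq(\tau))\ \text{ is convex on }[0,1]\text{ for every }c>0. \tag{11}$$

A finite convex function on a segment is usc. Taking $c=c_1$, we see that $f=\chi_s\circ q$ is lsc.

Suppose that $f$ falls somewhere below its chord $\ell$ over $[0,1]$. For small $\varepsilon>0$, the function $f-\ell+\varepsilon\tau(1-\tau)$ has a negative minimum, attained at an interior point $\tau_0$. So there is a strictly convex quadratic $Q\le f$ with $Q(\tau_0)=f(\tau_0)$.

The continuous nonincreasing function $\Phi=\psi\circ\chi_s^{-1}$ is not convex, so it exceeds one of its chords. That chord has slope $\lambda<0$, since otherwise $\Phi$ would be constant along it. At a point $z_0$ of maximal excess,

$$\Phi(z)\le\Phi(z_0)+\lambda(z-z_0)\qquad\text{for $z$ near }z_0 .$$

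Choose $c$ with $\chi_s(cq(\tau_0))=z_0$. Then $\chi_s(cq(\tau))=z_0+c^s(f(\tau)-f(\tau_0))$. For $\tau$ near $\tau_0$ it follows that

$$\psi(cq(\tau))\le\Phi\big(z_0+c^s(Q(\tau)-Q(\tau_0))\big)\le\Phi(z_0)+\lambda c^s\big(Q(\tau)-Q(\tau_0)\big),$$

with equality at $\tau_0$. The right side is strictly concave, which contradicts (11). □

We next express $s^*$ through the Arrow–Pratt risk aversion $r=-u''/u'$. Call $u$ *smooth* if there is an interval $J=(t_-,t_+)$ on which $u$ is $C^2$ with $u''<0$, and which $u'$ maps onto $(0,\infty)$.

**Theorem 4.** *Let $b=0$, and let $u$ be smooth and satisfy A1 and A2.*

(i) *$s^*=\sup_{t\in J}\sigma(t)$, where*

$$\sigma(t)=1-\frac{u'(t)}{r(t)\,(M-u(t))}.$$

(ii) *Suppose also that the risk tolerance $1/r$ is concave on $J$. Then strong duality holds for all regular programs (SP) at the single level 1 if and only if $P$ is $s^*$-concave.*

*Proof.* (i) Write $h=h_0$ and $\psi=\psi_0$. The supremum defining $\psi(c)$ is attained at the point $t(c)\in J$ with $u'(t(c))=1/c$, and $t(c)\downarrow t_-$ as $c\downarrow0$. Differentiation gives $\psi'(c)=-h(t)<0$ and $c\psi''(c)=u'(t)/r(t)$, where $t=t(c)$. The second derivative of $\psi\circ\chi_s^{-1}$ at $\chi_s(c)$ has the sign of

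$$c\psi''(c)+(1-s)\psi'(c)=h(t)\,(s-\sigma(t)). \tag{12}$$

This proves (i).

(ii) Sufficiency follows from Theorem 3. For necessity, we first show that $\sigma$ is nonincreasing.

Put $T=1/r$. Then $h\sigma=h-u'T$ is locally Lipschitz, with derivative $-u'T'$ almost everywhere. As $t\uparrow t_+$ we have $h\to0$, and also $u'T\to0$. For finite $t_+$ the latter holds because $T$ is bounded near $t_+$. For $t_+=\infty$ it holds because $T=O(t)$ and $u'$ is decreasing and integrable at infinity. Consequently

$$\sigma(t)=\int_t^{t_+}u'T'\Big/\int_t^{t_+}u' .$$

This is a tail average of the nonincreasing function $T'$, so it is nonincreasing in $t$. Thus $\sigma(t)\to s^*$ as $t\downarrow t_-$.

Fix $s<s^*$. By (12), there is $c_0>0$ such that $\psi\circ\chi_s^{-1}$ is concave on $\chi_s((0,c_0))$.

Now assume strong duality at level 1. By Proposition 1, all open convex $A_0,A_1$ of positive measure satisfy

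$$\psi(q(\tau))\le(1-\tau)\psi(q(0))+\tau\psi(q(1)). \tag{13}$$

In particular $q>0$. A point mass is $s^*$-concave. An atom of mass $p<1$ is impossible, because (13) and Lemma 3(b) would give $\psi(0+)\le\psi(p)$. So we may assume that $P$ has no atoms.

Fix $\tau\in(0,1)$ and an integer $j>1/c_0$. By Lemma 3(a), cut $A_0$ and $A_1$ into $j$ pieces each, of measures $q(0)/j$ and $q(1)/j$. One of the $j$ disjoint combinations has measure at most $q(\tau)/j$. Applying (13) to that pair, and then the concavity just obtained, gives

$$\psi\Big(\frac{q(\tau)}j\Big)\le(1-\tau)\psi\Big(\frac{q(0)}j\Big)+\tau\psi\Big(\frac{q(1)}j\Big)\le\psi\Big(\frac{\mathcal M_s(q(0),q(1))}j\Big),$$

where the mean has weights $1-\tau$ and $\tau$. As $\psi$ is strictly decreasing, $q(\tau)\ge\mathcal M_s(q(0),q(1))$. Let $s\uparrow s^*$. □

Concavity of $1/r$ is also the condition in Theorem 1 of Ben-Tal and Teboulle [1985], where it characterizes concavity of the classical certainty equivalent.

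**Example.** Let $b=0$. For $s<1$, $s\ne0$, consider the HARA utility

$$u_s(t)=\frac{1-(1+st)^{1-1/s}}{1-s}\qquad(1+st>0),$$

continued as in Section 2, and let $u_0(t)=1-e^{-t}$. Here $1/r=1+st$ and $\sigma\equiv s$. So strong duality holds for all regular programs at level 1 exactly when $P$ is $s$-concave.

A nondegenerate Gaussian law is $0$-concave, and a Student law with $\nu$ degrees of freedom is $(-1/\nu)$-concave (Borell [1975]). Testing on parallel half-spaces shows that neither index can be raised. The exact conditions are therefore $s\le0$ and $s\le-1/\nu$, respectively.

For $s\ne0$ we have $\psi_0(c)=1/s-c^s/(s(1-s))$. Varying $c$ in (2) shows that $\Delta$ is then either 0 or $\infty$.

## 6. THE CASE OF A CONTINUOUS DENSITY

For a continuous density, small balls suffice in (2).

**Theorem 5.** *Assume A1–A3. Let $P$ have a density $f$ that is continuous and positive on an open convex set $\Omega\subset\mathbb R^k$ and zero elsewhere. Then*

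$$\Delta=\sup\Big\{\psi_y\big(f(z_\theta)\,\ell_\theta^{\,k}\big)-\sum_{i=0}^m\theta_i\psi_y\big(f(z_i)\,\ell_i^{\,k}\big)\Big\}, \tag{14}$$

*where the supremum is over $y\ge0$, weights $\theta$, points $z_i\in\Omega$ and numbers $\ell_i>0$.*

*Proof.* Denote the right side by $\Delta'$. In (2), let $A_i$ be the ball of radius $\varepsilon\ell_i$ about $z_i$, and let $1/c$ be the volume of a ball of radius $\varepsilon$. Letting $\varepsilon\to0$ gives $\Delta\ge\Delta'$.

For the converse, fix $y,c,\theta$ and the $A_i$. By approximation from inside, we may assume that all $A_i$ lie in a compact convex set $Z\subset\Omega$, of diameter $D$. Given $\varepsilon>0$, choose $\rho>0$ so that $f(z)\le(1+\varepsilon)f(z')$ whenever $z,z'\in Z$ and $\|z-z'\|_\infty\le\rho$.

Cut each $A_i$ into $N$ consecutive open slices of equal measure, perpendicular to the first axis. Cut each slice likewise along the second axis, and so on. This gives convex cells $A_{i\nu}$, $\nu\in\{1,\dots,N\}^k$, of measure $P(A_i)/N^k$. The sets $B_\nu=\sum_i\theta_iA_{i\nu}\subset A_\theta$ are pairwise disjoint. To see this, apply the argument of Lemma 3(a) at the first coordinate where two indices differ.

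Among the $N$ slices of any one cut, at most $D/\rho$ are wider than $\rho$ in the direction of the cut. Call $\nu$ *good* if all the cells $A_{0\nu},\dots,A_{m\nu}$ have $\|\cdot\|_\infty$-diameter at most $\rho$. The proportion of indices that are not good is at most $(m+1)kD/(\rho N)$. For large $N$ there is therefore a good $\nu$ with

$$P(B_\nu)\le(1+\varepsilon)P(A_\theta)/N^k . \tag{15}$$

Choose $z_i\in A_{i\nu}$, and define $\ell_i$ by $f(z_i)\ell_i^k=cP(A_i)$. Then $\operatorname{vol}A_{i\nu}\ge\ell_i^k/(cN^k(1+\varepsilon))$. The Brunn–Minkowski inequality gives

$$(\operatorname{vol}B_\nu)^{1/k}\ge\sum_i\theta_i(\operatorname{vol}A_{i\nu})^{1/k}.$$

The set $B_\nu$ contains $z_\theta$ and has $\|\cdot\|_\infty$-diameter at most $\rho$. Hence

$$P(B_\nu)\ge\frac{f(z_\theta)\,\ell_\theta^k}{cN^k(1+\varepsilon)^2}.$$

Combining this with (15), we obtain

$$\psi_y\big((1+\varepsilon)^3cP(A_\theta)\big)\le\psi_y\big(f(z_\theta)\ell_\theta^k\big)\le\Delta'+\sum_i\theta_i\psi_y(cP(A_i)).$$

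Let $\varepsilon\to0$. □

For exponential utility the wealth level plays no role, and the formula simplifies.

**Corollary 1.** *Let $u(t)=(1-e^{-\alpha t})/\alpha$ with $\alpha>0$, and assume A3. Strong duality holds for all regular programs (SP) if and only if $P$ is log-concave, that is, $0$-concave. If $P$ has a density $f=e^{-W}$ as in Theorem 5, the supremum of the gap over regular programs with $m$ constraints is*

$$\Delta=\frac1\alpha\,\sup_{\theta,\ z_i\in\Omega}\Big\{W(z_\theta)-\sum_{i=0}^m\theta_iW(z_i)\Big\}.$$

*For $m\ge k$ this equals $\alpha^{-1}\sup_\Omega(W-\operatorname{conv}W)$, where $\operatorname{conv}W$ is the greatest convex minorant of $W$.*

*Proof.* Each $h_y$ is a positive multiple of $e^{-\alpha t}$. Hence $\psi_y(c)=\psi_y(1)-\alpha^{-1}\log c$ and $s^*=0$, and Theorem 3 gives the first claim.

In (14) the $\ell_i$ contribute $(k/\alpha)(\sum\theta_i\log\ell_i-\log\ell_\theta)$. This is nonpositive and vanishes for equal $\ell_i$. The last claim follows from Carathéodory's theorem. □

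**Remark 2.** Let $P$ be the equal mixture of $N(-\mu,1)$ and $N(\mu,1)$. Up to a constant, $W(z)=z^2/2-\log\cosh\mu z$. Its convex minorant is constant between the minimizers of $W$ and equals $W$ outside them. So, for exponential utility and every $m$,

$$\Delta=\frac1\alpha\max_z\Big\{\log\cosh\mu z-\frac{z^2}2\Big\},$$

which vanishes exactly when $|\mu|\le1$.

**Remark 3.** The upper bound in Theorem 2 holds at each level, but its sharpness allows the level to vary. At a prescribed level we have determined the worst-case gap for exponential utility, and the zero-gap criterion for the utilities of Theorem 4(ii). We do not settle the prescribed-level problem for general utilities.
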